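# A Short Proof of the Variance Comparison Between Conditional Random Sampling and Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Church and Hastie introduced *Conditional Random Sampling (CRS)* and argued, from an approximate variance formula, that it estimates inner products of boolean data more accurately than normal random projections. We give a short, rigorous proof for their original margin-free estimator. On boolean data, CRS with sketch size $k\ge 6$ has mean squared error at most that of the linear estimator from $k-5$ projections. Some loss is necessary, because the exact inequality at equal sizes can fail. The proof reduces to a single row, where the estimator is a product of two independent variables. We also prove their variance formula for real-valued data, with its finite population correction and a uniform error term, when each sketch size lies between 6 and the number of non-zeros in its row.

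## 1 Introduction

*Conditional Random Sampling* [6] compresses a sparse data matrix by shuffling its $D$ columns and keeping the first $k$ non-zeros of every row. The same sketches then serve for estimating inner products, $l_1$ distances and $l_2$ distances.

The main result of [6] is a variance formula, with the consequence that CRS improves on normal random projections for boolean data and for nearly independent data. The derivation treats the columns recovered from two sketches as a uniform sample, conditional on their number. This is only an approximation: for instance, the last recovered column is always non-zero in one of the rows. The follow-up paper [7] calls the argument heuristic. It gives a rigorous analysis of a modified estimator for the Hamming norm, while its general variance formula remains approximate.

The closest rigorous work concerns a related estimator, built from independent uniform hash values, which excludes the column at the threshold. Cohen and Kaplan [1] prove unbiasedness by fixing all hash values but one, and zero covariance by fixing all but two. They then compare the variance with that of a sketch of the union. A boolean comparison for that estimator follows from their results. The method is generalized in [4, 9]. The simplest version we know is that of Daliri, Freire, Musco, Santos and Zhang [3], who apply it to inner products in [2]. It also uses both conditioning steps, followed by a bound on the expected inverse threshold.

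Our proof of the comparison needs neither conditioning step, and does not need the estimator to be unbiased. *The CRS estimate always equals one of two estimates, each with a sample size determined by a single row.* Its squared error is therefore at most the sum of their squared errors, and these are easy to bound. (In [2], a maximum is also bounded by a sum, but only after the variance has been decomposed over coordinates.) For boolean rows with $f_1,f_2$ non-zeros and inner product $a$, and for $k\ge6$, this gives

$$
\mathrm E(\hat a_{MF}-a)^2\ \le\ \frac{af_1+af_2}{k-5}\ \le\ \frac{f_1f_2+a^2}{k-5}.
$$

The right side is exactly the variance of $k-5$ normal random projections. Sections 3.1 and 3.2 prove the first inequality, and the second is just $(f_1-a)(f_2-a)\ge0$.

Section 3.3, which this comparison does not use, proves the general variance formula of [6] with its leading constant. It relies on a symmetry argument from Pathak's work on sequential sampling [8]. We do not treat the maximum likelihood estimators that use known margins.

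## 2 The Sketches and Estimators of CRS

### 2.1 The Sketching Stage

Fix rows $u_1,u_2\in\mathbb R^D$ with $f_1,f_2$ non-zeros. Put the columns in uniformly random order, and call the position of a column its *ID*. The sketch of $u_i$ lists the IDs and values of its first $k_i$ non-zeros. Unless stated otherwise, $k_i\le f_i$.

Let $Z_i$ be the largest ID in sketch $i$. The two sketches determine both rows, including their zeros, up to the ID

$$
D_s=\min(Z_1,Z_2).
$$

### 2.2 The Estimation Stage

We want a total $d=\sum_{j=1}^D x_j$, where $x_j$ is a function of $(u_{1,j},u_{2,j})$. Write $X_t$ for the value of $x$ at the column with ID $t$, and put

$$
\hat d(t)=\frac Dt\,(X_1+\dots+X_t).
$$

The margin-free estimator of [6] is $\hat d_{MF}=\hat d(D_s)$.

For the inner product, $x_j=u_{1,j}u_{2,j}$, and we write $a$, $\hat a(t)$ and $\hat a_{MF}$. For $x_j=|u_{1,j}-u_{2,j}|^p$, we denote the total by $d^{(p)}$.

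## 3 The Variance Analysis

### 3.1 The Sample Size of One Row

Consider one row with $3\le k\le f$, and drop its subscript. Given $Z$, the IDs of the first $k-1$ non-zeros form a uniformly random subset of $\{1,\dots,Z-1\}$ of that size. Conditioning on $Z$, we compute the probabilities that the first entry, and the first two entries, are non-zero:

$$
\mathrm E\,\frac{k-1}{Z-1}=\frac fD,\qquad
\mathrm E\,\frac{(k-1)(k-2)}{(Z-1)(Z-2)}=\frac{f(f-1)}{D(D-1)}\le\frac{f^2}{D^2}.
$$

Thus $Y=D/(Z-1)$ satisfies

$$
\mathrm E\,Y=\frac f{k-1},\qquad \mathrm E\,Y^2\le\frac{f^2}{(k-1)(k-2)}.\tag{1}
$$

These moments are familiar from inverse sampling [5, 7]. Their continuous analogues are derived by symmetry in [3].

Define

$$
W=\frac kf\cdot\frac DZ,\qquad W^\circ=\frac kf\,Y,\qquad c_k=\frac{k+2}{(k-1)(k-2)}.
$$

The constant $c_k$ decreases in $k$, and $c_k\le 1/(k-5)$ for $k\ge6$. By (1), $\mathrm E(W^\circ)^2\le kc_k$ and

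$$
\mathrm E(W^\circ-1)^2\le\frac{k^2}{(k-1)(k-2)}-\frac{2k}{k-1}+1=c_k.
$$

As an estimate of 1, $W$ has no more bias and no more variance than $W^\circ$. For the bias, $Z\ge k$ gives $(1-1/k)W^\circ\le W\le W^\circ$, so $1\le \mathrm E\,W\le\mathrm E\,W^\circ$. For the variance, $D/Z=Y/(1+Y/D)$ is a 1-Lipschitz function of $Y\ge0$. Such a function cannot increase a variance, which is half the mean squared difference of two independent copies. We have shown the following.

**Lemma 1.** *For $3\le k\le f$,*

$$
\mathrm E\,W\ge1,\qquad \mathrm E\,W^2\le kc_k,\qquad \mathrm E(W-1)^2\le c_k,
$$

*and the same bounds hold for $W^\circ$.*

### 3.2 Inner Products

Let $x_j=u_{1,j}u_{2,j}$ and $q=\sum_jx_j^2$. Since $\hat a_{MF}$ equals $\hat a(Z_1)$ or $\hat a(Z_2)$, every ordering of the columns satisfies

$$
(\hat a_{MF}-a)^2\le(\hat a(Z_1)-a)^2+(\hat a(Z_2)-a)^2.\tag{2}
$$

Fix either row and drop its subscript. Because $x_j$ vanishes outside the support of that row,

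$$
\hat a(Z)=WH,\qquad\text{where}\quad H=\frac fk\sum_{j\text{ in the sketch}}x_j.
$$

The factor $W$ depends only on the set of IDs occupied by the support. The factor $H$ depends only on the relative order of the columns in the support. Hence $W$ and $H$ are independent.

The sketch is a simple random sample of $k$ of these $f$ columns, so the usual formulas for sampling without replacement give

$$
\mathrm E\,H=a,\qquad \mathrm{Var}(H)=\frac{fq-a^2}{k}\cdot\frac{f-k}{f-1}\le\frac{fq-a^2}{k}.\tag{3}
$$

Now write $WH-a=W(H-a)+a(W-1)$. By independence and Lemma 1,

$$
\mathrm E(\hat a(Z)-a)^2=\mathrm E(W^2)\,\mathrm{Var}(H)+a^2\,\mathrm E(W-1)^2
\le c_k(fq-a^2)+c_ka^2=c_kfq.\tag{4}
$$

Substituting (4) into (2) proves the first theorem.

**Theorem 1.** *For real-valued rows and $6\le k_i\le f_i$,*

$$
\mathrm{Var}(\hat a_{MF})\le\mathrm E(\hat a_{MF}-a)^2\le\left(\frac{f_1}{k_1-5}+\frac{f_2}{k_2-5}\right)\sum_{j=1}^Du_{1,j}^2u_{2,j}^2 .
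$$

Two variants have the same proof.

*Short rows.* A row with $f_i<k_i$ is stored in full, and we may set $Z_i=D$. Its term in (2) is then zero. With this convention, Theorem 1 holds without the restriction $k_i\le f_i$.

*Excluding the threshold column.* For the estimator $\hat a(D_s-1)$, with $3\le k_i\le f_i$, use $W=(k-1)Y/f$ and form $H$ from the first $k-1$ non-zeros. By (1), $\mathrm E\,W=1$ and $\mathrm E\,W^2\le(k-1)/(k-2)$. Then (4) gives $fq/(k-2)$, so $k_i-5$ improves to $k_i-2$.

### 3.3 General Distances

Now let $x_1,\dots,x_D$ be arbitrary reals, and assume $6\le k_i\le f_i$. Put

$$
k=\min(k_1,k_2),\qquad \rho=\max\left(\frac{f_1}{k_1},\frac{f_2}{k_2}\right),\qquad V=\sum_{j=1}^Dx_j^2-\frac{d^2}D,\qquad N=D_s-1.
$$

All implied constants below are absolute. Subtracting $d/D$ from each $x_j$ changes neither $V$ nor any error $\hat d(t)-d$, so we assume $d=0$.

**The sample size.** Use $|\max(y_1,y_2)-\max(r_1,r_2)|\le|y_1-r_1|+|y_2-r_2|$ with $r_i=f_i/k_i$. Lemma 1 and Cauchy–Schwarz give

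$$
\mathrm E\left|\frac D{D_s}-\rho\right|\le2\rho\sqrt{c_k},\qquad
\mathrm E\left|\frac DN-\rho\right|\le2\rho\sqrt{c_k}.\tag{5}
$$

These bounds need only $k\ge3$. The bound $\mathrm E\,W\ge1$ also gives $\mathrm E(D/D_s)\ge\rho$.

**The first $N$ columns.** Rearranging the first $N$ columns leaves $N$ unchanged: these columns still complete neither sketch, and the next column still completes one. Given the set of these columns, their order is therefore uniform. This is the symmetry used in [8], and we claim no novelty for the resulting identity (6).

Put $\Delta=(X_1-X_2)^2/2$. Conditioning on that set gives $\mathrm E\,\hat d(N)=D\,\mathrm E X_1=0$ and

$$
\mathrm E\,\hat d(N)^2=D^2\,\mathrm E\left[\frac{X_1^2}N+\Big(1-\frac1N\Big)X_1X_2\right]=D^2\,\mathrm E\left[X_1X_2+\frac\Delta N\right].
$$

Since $d=0$, we have $\mathrm E X_1^2=V/D$ and $\mathrm E X_1X_2=-V/(D(D-1))$. Hence

$$
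\mathrm E\,\hat d(N)^2=D\,\mathrm E\left[\Delta\Big(\frac DN-1\Big)\right],\qquad \mathrm E\,\Delta=\frac V{D-1}.\tag{6}
$$

Condition on the first two columns, which fixes $\Delta$. Suppose they contain $b_i\le2$ non-zeros of row $i$. The remaining $D-2$ columns are in uniform order. They form a CRS instance with $f_i-b_i$ non-zeros and sketch sizes $k_i-b_i\ge4$, in which $N-2$ plays the role of $N$.

The value of $\rho$ for this instance lies between $\rho$ and $\rho k/(k-2)$. Also, $D\ge N\ge k-1$ gives

$$
\frac DN=\big(1+O(1/k)\big)\,\frac{D-2}{N-2}.
$$

Applying (5) to the smaller instance shows that the conditional mean of $D/N$ is $\rho+O(\rho/\sqrt k)$, whatever the first two columns are. Since $\Delta\ge0$ and $D/(D-1)=1+O(1/k)$, equation (6) becomes

$$
\mathrm E\,\hat d(N)^2=\big(\rho-1+O(\rho/\sqrt k)\big)V.\tag{7}
$$

**The last column.** By definition,

$$
\hat d_{MF}-\hat d(N)=\frac D{D_s}X_{D_s}-\frac{\hat d(N)}{D_s}.
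$$

The column with ID $Z_i$ is uniform on the support of $u_i$ and independent of $Z_i$. Arguing as in (2), and using Lemma 1,

$$
\mathrm E\left(\frac D{D_s}X_{D_s}\right)^2\le\sum_{i=1}^2\mathrm E\left[\Big(\frac D{Z_i}\Big)^2\right]\frac V{f_i}\le2c_k\rho V.
$$

Together with (7) and $D_s\ge k$, this gives $\mathrm E(\hat d_{MF}-\hat d(N))^2=O(\rho V/k)$. Thus $\hat d_{MF}$ has squared bias $O(\rho V/k)$. By Cauchy–Schwarz, its second moment differs from (7) by $O(\rho V/\sqrt k)$. This proves the second theorem.

**Theorem 2.** *For real-valued rows and $6\le k_i\le f_i$,*

$$
\rho\le\mathrm E\Big(\frac D{D_s}\Big)\le\rho\left(1+\frac2{\sqrt{k-5}}\right),
$$

$$
\mathrm{Var}(\hat d_{MF})=\left(\rho-1+O\Big(\frac\rho{\sqrt k}\Big)\right)\left(\sum_{j=1}^Dx_j^2-\frac{d^2}D\right).\tag{8}
$$

*The mean squared error also satisfies (8), and the implied constants are absolute.*

For the inner product, the squared $l_2$ distance and the $l_1$ distance, the last factor in (8) is, respectively,

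$$
\sum_ju_{1,j}^2u_{2,j}^2-\frac{a^2}D,\qquad d^{(4)}-\frac{[d^{(2)}]^2}D,\qquad d^{(2)}-\frac{[d^{(1)}]^2}D .
$$

Theorem 2 thus gives precise forms of equations (7)–(10) of [6]. The term $-1$ comes from the finite population correction, which [6] explicitly omits.

## 4 A Brief Review of Normal Random Projections

Let $m_i=\|u_i\|^2$, and let $r\in\mathbb R^D$ have independent $N(0,1)$ entries. The variables $v_i=r^{\mathsf T}u_i$ are jointly normal, with $\mathrm E\,v_1v_2=a$ and $\mathrm E\,v_1^2v_2^2=m_1m_2+2a^2$. The average $\hat a_{NRP,\ell}$ of $\ell$ independent copies of $v_1v_2$ is therefore unbiased, and

$$
\mathrm{Var}(\hat a_{NRP,\ell})=\frac{m_1m_2+a^2}{\ell}.\tag{9}
$$

## 5 Comparing CRS With Random Projections

In this section $k_1=k_2=k\ge6$.

### 5.1 Boolean Data

For 0/1 rows, $m_i=f_i$ and $q=a\le\min(f_1,f_2)$. Consequently,

$$
(f_1f_2+a^2)-a(f_1+f_2)=(f_1-a)(f_2-a)\ge0.\tag{10}
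$$

Theorem 1 and (9) now give the main comparison.

**Theorem 3.** *For boolean rows and $k\ge6$, with $Z_i=D$ whenever $f_i<k$,*

$$
\mathrm E(\hat a_{MF}-a)^2\le\frac{a(f_1+f_2)}{k-5}\le\mathrm{Var}(\hat a_{NRP,k-5}).
$$

By (10), the comparison holds against all $k$ projections whenever $(f_1-a)(f_2-a)\ge5(f_1f_2+a^2)/k$. For example, it suffices that $k\ge25$ and $a\le\min(f_1,f_2)/2$.

For $k\le\min(f_1,f_2)$, Theorem 2 also gives the finer ratio bound of [6]:

$$
\frac{\mathrm{Var}(\hat a_{MF})}{\mathrm{Var}(\hat a_{NRP,k})}\le\big(1+O(k^{-1/2})\big)\,\frac{\max(f_1,f_2)\,a\,(1-a/D)}{f_1f_2+a^2}.
$$

### 5.2 Nearly Independent Data

We take the hypothesis of [6], that the rows are uncorrelated to second order, in the weaker form $q\le m_1m_2/D$. For $k\le\min(f_1,f_2)$, Theorem 2 gives

$$
\mathrm E(\hat a_{MF}-a)^2\le\big(1+O(k^{-1/2})\big)\,\frac{\max(f_1,f_2)}D\cdot\frac{m_1m_2}k .
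$$

By (9), the last factor is at most $\mathrm{Var}(\hat a_{NRP,k})$. This is inequality (23) of [6], with its error term. When $f_1+f_2\le(1-5/k)D$, Theorem 1 alone gives the exact inequality $\mathrm E(\hat a_{MF}-a)^2\le\mathrm{Var}(\hat a_{NRP,k})$.

### 5.3 The Need for a Correction in $k$

The boolean comparison in [6] rests on large-$k$ approximations, and it cannot be made exact at equal sizes. Take boolean rows with nested supports, of sizes $f_2=k$ and $f_1=f>k$. Then $a=k$ and $D_s=Z_1$, so $\hat a_{MF}=WH$ for the first row. By independence and (3),

$$
\mathrm{Var}(\hat a_{MF})\ge(\mathrm E\,W)^2\,\frac{(f-k)^2}{f-1},\qquad\text{whereas}\qquad\mathrm{Var}(\hat a_{NRP,k})=f+k.
$$

Since $0\le Y-D/Z\le Y^2/D$, equation (1) shows that $\mathrm E\,W\to k/(k-1)$ as $D\to\infty$. In particular, $\hat a_{MF}$ is biased.

Now let $f\to\infty$. Together with Theorem 3, this shows that, over all $D$ and all pairs of non-zero boolean rows,

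$$
\left(\frac k{k-1}\right)^2\le\ \sup\frac{\mathrm{Var}(\hat a_{MF})}{\mathrm{Var}(\hat a_{NRP,k})}\ \le\frac k{k-5}.
$$

The worst-case ratio is therefore $1+\Theta(1/k)$, and the correction in Theorem 3 has the right order.

## 6 Conclusion

The comparison of margin-free CRS with normal random projections on boolean data rests on three facts. The estimate equals one of two one-row estimates, each of these is a product of independent factors, and $(f_1-a)(f_2-a)\ge0$. Five extra sketch entries suffice to make the comparison exact. One further symmetry gives the general variance formula, with an error term that is uniform in the data and the dimension.
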